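# On the Cost of the Bridge Between Modes in Volume-Preserving Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A volume-preserving normalizing flow with a unimodal latent distribution has to connect the modes of its target by a thin bridge of high density. The known lower bound on its loss compares rearranged densities and does not see this bridge. We determine what the bridge costs. For every multimodal target, an $L$-bi-Lipschitz flow exceeds the rearrangement bound by at least $c/L$ in KL divergence. For a class of axially symmetric targets, which contains every bimodal mixture of two isotropic Gaussians, the optimal excess is $(\kappa+o(1))/L$ in every dimension $D\ge2$. We identify $\kappa$ as a weighted area of explicit interfaces in latent space. Learning a radially decreasing latent distribution does not remove this term, although flows with variable volume change fit the same mixtures exactly at finite $L$.

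## 1 Introduction

Normalizing flows with a constant Jacobian determinant are used for density estimation (Dinh et al., 2015), disentanglement (Sorrenson et al., 2020) and sampling across temperatures (Dibak et al., 2022).

Draxler et al. (2024) identified two restrictions of these models. First, a volume-preserving flow can only move density values around. Its loss is therefore at least the divergence between the symmetric decreasing rearrangement $p^*$ of the target and the latent distribution. This bound drops to zero if the radial profile of the latent distribution is learned. Second, a continuous flow preserves the number of modes, so a bridge of high density remains between the modes of the target.

The first restriction is quantitative, while the second is only topological. A bridge can be made arbitrarily thin, but only by making the flow ill-conditioned. This suggests a question: *at a given conditioning, how many nats does the bridge cost?*

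Our contributions are:

- We show in Section 4 that the cost is at least $c/L$ for every multimodal target, however shallow the valley between its modes.
- We find the exact asymptotic cost $\kappa/L$ for axial targets in Section 5.3. This gives the next term after the bound of Draxler et al., and it covers the example on which they observed the bridge.
- We show in Section 5.4 that the order $1/L$ is also achieved for all piecewise constant targets, whatever their shape.

## 2 Related Work

Lipschitz generators are known to struggle with separated modes. Cornish et al. (2020) show that the bi-Lipschitz constant must diverge if the supports of target and latent distribution are not homeomorphic. Tanielian et al. (2020), Salmona et al. (2022) and Issenhuth et al. (2023) obtain quantitative bounds from Gaussian isoperimetry, and Tam et al. (2026) treat log-concave sources. We take from these works the idea of measuring the latent interface between modes.

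Their bounds hold for general generators, so they must vanish for Gaussian mixtures once $L$ is large enough (see Section 4). The obstruction studied here persists at every $L$.

| | Salmona et al. | Draxler et al. | Theorem 5.3 |
|---|:-:|:-:|:-:|
| Loss bound uses volume preservation | ✗ | ✓ | ✓ |
| Loss bound depends on $L$ | ✓ | ✗ | ✓ |
| Charges for the second mode of a Gaussian mixture as $L\to\infty$ | ✗ | ✗ | ✓ |
| Exact rate and constant in $L$ | ✗ | ✗ | ✓ |

Brenier and Gangbo (2003) approximate measure-preserving maps by volume-preserving diffeomorphisms, which explains why the bridge is free without a bound on $L$. Sackel et al. (2024) study a related trade-off between lost volume and Lipschitz constant for symplectic embeddings.

Our proofs use spherical symmetrization (Cagnetti et al., 2020). They pair a coarea lower bound with a matching transition layer, as in the theory of phase transitions (Modica, 1987).

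## 3 Background

Throughout, $D\ge2$ and $n=D-1$. The target $p$ is a bounded density on $\mathbb R^D$ with finite second moment, and $P$ is its distribution. We write $B_r$ for the centered open ball, $S(r)$ for the area of its boundary (zero for $r\le0$), and $\omega_n$ for the volume of the unit ball in $\mathbb R^n$. The positive constants $c,C$ may change from line to line.

**Volume-preserving flows.** A constant Jacobian determinant can be absorbed into the scale of the latent distribution. We therefore let the generator $h$, which maps latent codes to data, preserve Lebesgue measure. The model density is $q\circ h^{-1}$, where the latent density $q$ is radial and nonincreasing. We write $\mathcal H_L$ for the volume-preserving bijections of $\mathbb R^D$ such that $h$ and $h^{-1}$ are $L$-Lipschitz.

**The rearrangement bound.** Let $p^*$ be the symmetric decreasing rearrangement of $p$. Let $A_r$ be a set of volume $|B_r|$ with $p\ge p^*(r)$ inside and $p\le p^*(r)$ outside. An ideal flow maps $B_r$ to $A_r$. The deficit of $h$ is

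$$
\operatorname{def}_h(r)=P(A_r)-P(h(B_r))=\int_{A_r\triangle h(B_r)}|p-p^*(r)|. \tag{1}
$$

Let $r_q(v)$ be the radius of $\{q>v\}$. The identity $\log a-\log b=\int_0^\infty(1_{a>v}-1_{b>v})\,dv/v$ gives

$$
\mathrm{KL}(p\,\|\,q\circ h^{-1})=\mathrm{KL}(p^*\|q)+\mathcal E(h,q),\qquad
\mathcal E(h,q)=\int_0^\infty \operatorname{def}_h(r_q(v))\,\frac{dv}{v}. \tag{2}
$$

Minimizing the first term over isotropic Gaussians gives the bound of Draxler et al. We study the *excess loss*

$$\mathcal E_L(q)=\inf_{h\in\mathcal H_L}\mathcal E(h,q).$$

**Regular latent distributions.** We call $q$ *regular* if $\log q(r)$ is locally Lipschitz and $w=-(\log q)'$ satisfies $0<w(r)\le C(1+r)$ almost everywhere. Isotropic Gaussians are regular. For regular $q$, we have $\mathcal E(h,q)=\int_0^\infty\operatorname{def}_h(r)\,w(r)\,dr$.

## 4 Non-Attainability of the Rearrangement Bound

**Definition 4.1.** The density $p$ is *multimodal* if there are a 1-Lipschitz function $\phi$ and numbers $s_1<s_2$ and $v_0>0$ such that:

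- $p\le v_0$ on $\{s_1<\phi<s_2\}$;
- $\{p>v_0\}$ has positive volume in both $\{\phi\le s_1\}$ and $\{\phi\ge s_2\}$.

Every continuous density with two strict local maxima is multimodal: take $\phi$ to be the distance to the lower one.

**Theorem 4.2.** *If $p$ is multimodal and $q$ is regular, there is $c>0$ such that $\mathcal E_L(q)\ge c/L$ for all $L\ge1$.*

*Proof.* Let $A=\{p>v_0\}$, and let $4a$ be the smaller of its two volumes in Definition 4.1. Consider the interval of radii with $|A|-2a\le|B_r|\le|A|-a$. There $p^*(r)\ge v_0+c$, so (1) gives $\operatorname{def}_h(r)\ge c\,|h(B_r)\setminus A|$. It suffices to bound this volume below by $c/L$.

Suppose it is less than $a$. Then $|A\setminus h(B_r)|<3a$, so $h(B_r)$ has volume at least $a$ on each side of the valley. By the relative isoperimetric inequality, $\{\phi\circ h<s\}$ has perimeter at least $c$ in $B_r$ for every $s\in(s_1,s_2)$. Since $\phi\circ h$ is $L$-Lipschitz, the coarea formula gives

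$$L\,|h(B_r)\cap\{s_1<\phi<s_2\}|\ge c\,(s_2-s_1).$$

This set is disjoint from $A$. ∎

This obstruction is caused by volume preservation. Fathi et al. (2024, Theorems 1 and 4) show that if $\log(p/\gamma)$ is Lipschitz for a Gaussian $\gamma$, then $p$ is a bi-Lipschitz image of $\gamma$. A finite mixture of isotropic Gaussians satisfies this condition with $\gamma$ a widest component. A flow with variable volume change therefore represents it exactly at finite $L$.

## 5 Exact Cost of the Bridge

### 5.1 Axial Targets

Write data points as $(x,y)\in\mathbb R\times\mathbb R^n$.

**Definition 5.1.** A density $p=\exp(-U)$ is *axial* if $U(x,y)=u(x,|y|^2)$ for a smooth $u$ and, with $W(x)=U(x,0)$:

1. $c\le\partial_2u\le C$ and $|\nabla U|\le C(1+|x|+|y|)$;
2. $xW'(x)\ge cx^2$ for large $|x|$, and all critical points of $W$ are nondegenerate.

Any number of modes is allowed. Finite mixtures of isotropic Gaussians with collinear means are axial, up to a rigid motion, whenever their critical points are nondegenerate.

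Nondegeneracy is automatic for a bimodal mixture of two components with means $\mu_1<\mu_2$ on the axis. Its critical points solve an equation $\log\frac{x-\mu_1}{\mu_2-x}=\text{quadratic in }x$. The left side has positive third derivative, so there are at most three solutions counted with multiplicity. Two modes and one valley account for all three.

### 5.2 The Latent Interface

An ideal flow maps the sphere $\partial B_r$ to the level set $\partial A_r$. The share of this sphere that it must send to the left of $x$ is

$$F(x,r)=\frac1{S(r)}\,\frac{\partial}{\partial r}\big|\{(x',y)\in A_r:x'<x\}\big|.$$

Let $\Sigma_x$ be the latent set that meets each sphere $\partial B_r$ in the cap of relative area $F(x,r)$ around $-e_1$.

Let $I(\alpha)$ be the derivative of the relative area $\alpha$ of a cap with respect to its opening angle. For $n=1$, it is constant and $S(r)I/r=2$. For $n\ge2$, it is concave and comparable to $\min(\alpha,1-\alpha)^{1-1/n}$. The boundary of $\Sigma_x$ is a surface of revolution, so

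$$
\operatorname{Per}(\Sigma_x;B_r)=\nu_x((0,r)),\qquad
\nu_x=S(s)\,\Big|\Big(1_{0<F<1}\frac{I(F)}s\,ds,\ dF\Big)\Big|. \tag{3}
$$

Here $F=F(x,s)$, and $|\cdot|$ is the total variation of an $\mathbb R^2$-valued measure in $s$. We only need (3) where $F$ is piecewise smooth and of bounded variation (Lemma A.1).

**Definition 5.2.** The *bridge constant* of an axial $p$ and a regular $q$ is

$$
\kappa(q)=\int_0^\infty\!\!\int_{\mathbb R}\big(p^*(r)-p(x,0)\big)_+\operatorname{Per}(\Sigma_x;B_r)\,dx\;w(r)\,dr. \tag{4}
$$

The formula has a direct reading. An optimal bridge in $h(B_r)$ has cross-section $\operatorname{Per}(\Sigma_x;B_r)/L$ at position $x$. Each unit of its volume captures the density $p(x,0)$ instead of $p^*(r)$.

### 5.3 Sharp Asymptotics

**Theorem 5.3.** *For every axial $p$ on $\mathbb R^D$, $D\ge2$, and every regular $q$,*

$$\lim_{L\to\infty}L\,\mathcal E_L(q)=\kappa(q)<\infty.$$

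*The limit is positive if and only if $p$ has more than one mode. It is the same if only the Lipschitz constant of $h$ is bounded by $L$.*

The same constant governs the loss when the latent distribution is trained together with the flow.

**Corollary 5.4.** *Let $p$ be axial, let $\gamma_\sigma=\mathcal N(0,\sigma^2\mathrm{Id})$, and put $\sigma_*^2=\mathbb E_{p^*}|z|^2/D$. Then*

$$\inf_{\sigma>0,\ h\in\mathcal H_L}\mathrm{KL}(p\,\|\,\gamma_\sigma\circ h^{-1})=\mathrm{KL}(p^*\|\gamma_{\sigma_*})+\frac{\kappa(\gamma_{\sigma_*})+o(1)}L.$$

*If $q$ ranges over all radial nonincreasing densities, then*

$$\inf_{q,\ h\in\mathcal H_L}\mathrm{KL}(p\,\|\,q\circ h^{-1})=\frac{\kappa(p^*)+o(1)}L.$$

For example, suppose $p$ is even in $x$ and has exactly two modes, at $\pm x_0$. The relevant sets $\Sigma_x$ are then half-spaces, and

$$\kappa(q)=\omega_n\int_0^\infty\!\!\int_{-x_0}^{x_0}\big(p^*(r)-p(x,0)\big)_+\,dx\;r^nw(r)\,dr.$$

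The lower bound is proved in Appendix B. A flow with small excess has to divide each latent sphere in nearly the right proportions, and caps do this with the least total perimeter.

The upper bound, in Appendix C, is the main work. We describe an axially symmetric flow by how much volume of each latent shell it sends to each position $x$. Every such description yields an exactly volume-preserving map. We start from the description of the target, smooth it across shells, and add the interface area divided by $L$. The first coordinate of the generator then crosses each valley at speed at most $(1+o(1))L$, while its other derivatives are $o(L)$.

### 5.4 Targets Without Symmetry

**Theorem 5.5.** *Let $p$ be constant on each of finitely many bounded polytopes and zero elsewhere, and let $q$ be regular. Then $\mathcal E_L(q)=O(1/L)$. If $p$ is multimodal, then $\mathcal E_L(q)=\Theta(1/L)$.*

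This covers all histograms, including those whose level sets have holes or knots. The proof is in Appendix D.

**Limitations:** For smooth targets without axial symmetry, we prove only the lower bound. Our upper bounds optimize over all of $\mathcal H_L$ and do not bound the size of a network. The asymptotics are for fixed $p$ and $D$. Latent distributions that are not radially nonincreasing are not covered.

## 6 Conclusion

For a bimodal mixture of two isotropic Gaussians, the best loss at conditioning $L$ depends on the type of flow as follows:

1. *Volume-preserving flows with a Gaussian latent distribution* pay the rearrangement bound plus $(\kappa(\gamma_{\sigma_*})+o(1))/L$.
2. *Volume-preserving flows with a learned decreasing radial profile* pay $(\kappa(p^*)+o(1))/L$.
3. *Flows with variable volume change* pay nothing once $L$ exceeds a finite threshold.

Learning the radial profile therefore makes every accuracy $\varepsilon$ reachable, but requires conditioning $L\sim\kappa(p^*)/\varepsilon$.

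## A Level Sets of Axial Densities

Put $E(t)=-\log p^*(t)$, so that $A_t=\{U<E(t)\}$, and let $A_t=\emptyset$ for $t\le0$. Let $Y^0(x,t)$ be the $n$-volume of the slice of $A_t$ at $x$, and put $m^0=\partial_tY^0$. Then $\int_{-\infty}^xm^0(x',t)\,dx'=S(t)F(x,t)$.

We call the local maxima $x_j$ of $W$ *barriers*. Let $J_j$ be the closed interval between the two minima adjacent to $x_j$, and put $F_j=F(x_j,\cdot)$. Fix $T_0>3$ with $E(T_0-2)>W(x_j)$ for all $j$.

To each $(x,t)$ we assign a *reference point* $x_*$:

- If $x\in J_j$ and $t\le T_0-1$, then $x_*=x_j$. At a common endpoint of two intervals, choose either.
- Otherwise $x_*=+\infty$ if $x$ lies to the right of all minima, and $x_*=-\infty$ if it does not.

**Lemma A.1.**

(a) *We have $A_t\subset B_{C(1+t)}$ and $E(t)\ge ct^2-C$, and $p^*$ is regular.*

(b) *On $(0,T_0]$, each $F_j$ is piecewise smooth, and it is Lipschitz near $0$. Its variation on intervals of length $\delta$ is at most $C\delta^\beta$, where $\beta=0$ for $n=1$, $\beta=\frac12$ for $n=2,3$, and $\beta=1$ for $n\ge4$.*

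(c) *There is a function $\Lambda\ge0$ with $\int_0^t\Lambda(s)^im^0(x,s)\,ds\le C_i(1+t)^{C_i}$ for all $i\in\mathbb N$ and all $x$. For almost every $s\in[t-1,t+1]$, it satisfies*

$$Y^0(x,s)+|\partial_xY^0(x,s)|+\Big|\int_{x_*}^xm^0(x',s)\,dx'\Big|\le\Lambda(s)\,m^0(x,s).$$

*Proof.* Solve $u(x,|y|^2)=e$ for $|y|^2$. The derivative in $e$ of the slice volume of $\{U<e\}$ is

$$\mu(x,e)=1_{e>W(x)}\,(e-W(x))^{n/2-1}\varphi(x,e),$$

with $\varphi$ smooth and $c\le\varphi\le C$. For $V(e)=|\{U<e\}|$, we have $V'=\int\mu\,dx$, $E'=S/V'(E)$ and $m^0=\mu E'$.

(a) The first two claims hold because $U$ is bounded above and below by functions of quadratic growth. The coarea formula and the isoperimetric inequality give $V'(E(t))\ge S(t)/(C(1+t))$. Hence $E$ is locally Lipschitz with $0<E'\le C(1+t)$ almost everywhere.

(b) We have $F_j=\int_{-\infty}^{x_j}\mu\,dx\,/\,V'$, evaluated at $e=E(t)$. Numerator and denominator are smooth away from the critical values of $W$.

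By the Morse lemma, a minimum with value $e_0$ contributes $1_{e>e_0}(e-e_0)^{(n-1)/2}$ times a smooth positive function. So near $t=0$, the function $F_j$ is Lipschitz, $E-E(0)\asymp t^2$ and $E'\asymp t$. Away from $0$, the denominator is bounded below.

For $n\ge2$, the function $\mu/\varphi$ is nondecreasing in $e$. The variation of numerator and denominator on $[e,e+\delta]$ is therefore at most

$$C\delta+C\int\big[(\mu/\varphi)(x,e+\delta)-(\mu/\varphi)(x,e)\big]\,dx\le C\delta^\beta.$$

For $n=2$, this uses $|\{e\le W<e+\delta\}|\le C\sqrt\delta$.

For $n=1$, use a Morse coordinate $W=e_0-\xi^2$ at a barrier. Each side contributes $\int_0^{\xi_0}(e-e_0+\xi^2)^{-1/2}\tilde\varphi(\xi,e)\,d\xi$, integrated where the bracket is positive. Write $\tilde\varphi=\tilde\varphi(0,e)+\xi\tilde\varphi_1$. The first part gives $\frac12\tilde\varphi(0,e)\log(1/|e-e_0|)$ plus a smooth function. The second has bounded variation, by an integration by parts. After division by $\log(1/|e-e_0|)$, numerator and denominator both have bounded variation near $e_0$, and the denominator is bounded below. So $F_j$ has bounded variation.

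(c) Take $\Lambda(s)=C(1+s)^C(1+V'(E(s)))$. We have $Y^0\le C(E-W)\mu$ and $|\partial_xY^0|\le\mu\sup_{A_s}|\nabla U|$. Together with $E'=S/V'$, and $E'\asymp s$ near $0$, this bounds the first two terms.

For the third term, note that $W\ge W(x)$ between $x$ and $x_*$, unless $x\in J_j$ and $t>T_0-1$. If this inequality holds and $n\ge2$, use $\mu(x',e)\le C\mu(x,e)$. In the other cases, either both sides vanish or $\mu(x,E(s))\ge c(1+s)^{-C}$, and we use $\int\mu\,dx'\le V'$.

Finally, $V'$ is polynomially bounded, apart from logarithmic singularities at the barrier values when $n=1$. Every power of these logarithms is locally integrable against $\mu(x,e)\,de$, uniformly in $x$. ∎

Let $\nu_j$ be the measure $\nu_{x_j}$ from (3), restricted to $(0,T_0)$. It is finite by (b). Put

$$\Psi(x,t)=\int_{t_+}^\infty\big(p^*(r)-p(x,0)\big)_+w(r)\,dr.$$

This function is continuous, Lipschitz in $t$, and at most $C\exp(-ct_+^2)$. It is positive exactly where $W(x)>E(t_+)$. There $F(x,\cdot)=F_j$ if $x\in J_j$, and $F(x,\cdot)$ is constantly $0$ or $1$ if $x$ lies in no $J_j$. Fubini's theorem gives

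$$\kappa(q)=\sum_j\int_{J_j}\!\int\Psi(x,t)\,\nu_j(dt)\,dx<\infty. \tag{5}$$

In particular, $\kappa=0$ for a single mode. For several modes, positivity follows from Theorem 4.2 once the limit is established.

## B Lower Bound in Theorem 5.3

We use Theorem 1.1 of Cagnetti et al. (2020). It states that, for a set of finite volume and perimeter, replacing its slice with every centered sphere by a cap of equal area around a fixed axis does not increase its perimeter in any centered annulus or ball.

**Lemma B.1.** *Let $q_L\to q$ in $L^1$, with $q_L$ radial nonincreasing and $q$ regular. Let $h_L$ be volume-preserving $L$-Lipschitz bijections. Then $\liminf L\,\mathcal E(h_L,q_L)\ge\kappa(q)$.*

*Proof.* Pass to a subsequence attaining the lower limit, which we may assume finite. Since $q$ is continuous and strictly decreasing, $r_{q_L}(v)\to r_q(v)$ for $0<v<q(0)$.

By (2), along a further subsequence, $\operatorname{def}_{h_L}(r_{q_L}(v))\to0$ for almost every $v$. The deficits are locally Lipschitz in $r$, uniformly in $L$, so they tend to zero at every radius. The level sets of $p$ are null, and (1) gives

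$$|A_r\triangle h_L(B_r)|\to0\qquad\text{for every }r. \tag{6}$$

Let $X_L$ be the first coordinate of $h_L$. Since $p(x,y)\le p(x,0)$, equation (1) and the coarea formula give

$$
\begin{aligned}
L\operatorname{def}_{h_L}(r)&\ge\int_{B_r}\big(p^*(r)-p(X_L,0)\big)_+|\nabla X_L|\\
&=\int\big(p^*(r)-p(x,0)\big)_+\operatorname{Per}(\{X_L<x\};B_r)\,dx.
\end{aligned} \tag{7}
$$

Fix $x$ and $r$. Along any subsequence with bounded perimeters, the sets $\{X_L<x\}\cap B_r$ have an $L^1$ limit point. By (6), this limit meets almost every sphere $\partial B_s$, $s<r$, in relative area $F(x,s)$. Lower semicontinuity of the perimeter and symmetrization give

$$\liminf\operatorname{Per}(\{X_L<x\};B_r)\ge\operatorname{Per}(\Sigma_x;B_r).$$

By monotonicity in the radius, this also holds with radii $r_L\to r$ on the left. Insert (7) into (2) and apply Fatou's lemma in $x$ and $v$. ∎

*Proof of Corollary 5.4.* The upper bounds follow from Theorem 5.3. Now take pairs $(h_L,q_L)$ within $o(1/L)$ of the infimum. By (2), $\mathrm{KL}(p^*\|q_L)$ tends to its minimum over the latent family. Hence $q_L\to\gamma_{\sigma_*}$ in the Gaussian case, and $q_L\to p^*$ in the general case by Pinsker's inequality. Lemma B.1 gives the lower bounds. ∎

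## C Upper Bound in Theorem 5.3

### C.1 From Shell Densities to Flows

Consider a region

$$G=\{(x,t):t>-t_0,\ a_-(t)<x<a_+(t)\},\qquad a_-(-t_0)=a_+(-t_0),$$

where $t_0>0$, and $a_+$ and $-a_-$ are continuous and piecewise linear with finitely many slopes, all positive. Let $\ell=\min(x-a_-,a_+-x)$ be the distance to the ends. For a positive function $m$ on $G$, extended by zero, define

$$\Theta=\int_{-\infty}^xm\,dx',\qquad M=\int_{\mathbb R}m\,dx',\qquad \Phi=\Theta/M,\qquad Y=\int_{-\infty}^tm\,ds.$$

Define $r(t)$ by $|B_{r(t)}|=\int_{-\infty}^tM$, and put $\theta=dt/dr=S(r)/M$.

For $z=(z_1,z')$, let $\alpha(z)$ be the relative area of the cap of $\partial B_{|z|}$ to the left of $z_1$. Define $t$, $X$, $\rho$ and $h$ by

$$r(t)=|z|,\qquad\Phi(X,t)=\alpha(z),\qquad\omega_n\rho^n=Y(X,t),\qquad h(z)=\Big(X,\ \rho\frac{z'}{|z'|}\Big).$$

This is a Knothe–Rosenblatt construction in cylindrical coordinates. For our choice of $m$, both $\Phi$ and $Y$ will be locally Lipschitz, $m$ will be locally bounded below in $G$, and $Y(x,t)\to\infty$ as $t\to\infty$. So $h$ is a homeomorphism of $\mathbb R^D$, locally bi-Lipschitz off the axis. It preserves the direction $z'/|z'|$, and it preserves volume because

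$$S(r)\,dr\,d\alpha=m\,dt\,dx=dx\,dY.$$

Implicit differentiation gives

$$|\nabla X|=\frac Nm,\qquad N=M\sqrt{I(\Phi)^2/r^2+\theta^2(\partial_t\Phi)^2},\qquad|\nabla_zY|\le|\partial_xY|\,|\nabla X|+\theta m. \tag{8}$$

In the plane spanned by $e_1$ and $z'$, the Jacobian of $h$ has rows $\nabla X$ and $\nabla\rho$. On the other $n-1$ directions, it multiplies by $\zeta=\rho/|z'|$. Its determinant has modulus one, so

$$\|h'\|\le\max\{|\nabla X|+|\nabla\rho|,\ \zeta\},\qquad\|(h')^{-1}\|\le\max\{(|\nabla X|+|\nabla\rho|)\zeta^{n-1},\ 1/\zeta\}. \tag{9}$$

For $n=1$, the second entries are absent. Also $\zeta\le\|\nabla\rho\|_\infty$, because $\rho$ vanishes on the axis.

### C.2 Choice of the Shell Density

Fix $\varepsilon>0$, and let

$$H=\big\{(x,t):t\ge0,\ x\in\operatorname{conv}\{W\le E(t)\}\big\}.$$

This set contains the support of $m^0$. It also contains $J_j\times\operatorname{supp}\nu_j$, because $\nu_j$ vanishes until the sublevel set has points on both sides of $x_j$. We choose the following objects independently of $L$.

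- The ends of $H$ are monotone in $t$ and grow at most linearly. So we can choose $G$ and $\ell_0>0$ with $\ell\ge3\ell_0$ on $H$ and $\iint_{G\setminus H}\Psi<\varepsilon$. Put $G_0=\{\ell\ge\ell_0\}$.
- By (5), there are Lipschitz cutoffs $\chi_j(x)\in[0,1]$, equal to $1$ on $J_j$ and supported within $\ell_0$ of it, with $\sum_j\iint\chi_j\Psi\,d\nu_j\,dx<\kappa+\varepsilon$.
- For $n\ge2$, put $g=0$. For $n=1$, choose a Lipschitz function $g(x,t)\in[0,2]$ that equals $2$ outside a compact set $Q\subset\operatorname{int}H\cap\{\Psi>0\}$ and satisfies $\iint_Gg\Psi<4\varepsilon$.
- Let $\eta>0$ be small.

The scales that depend on $L$ are

$$\tau=L^{-1/2-1/(8n)},\qquad r_0=L^{-1/D},\qquad T=\log L.$$

Let $k(s)\propto\exp(-1/(1-s^2))$ be the standard mollifier and $k_\delta(s)=k(s/\delta)/\delta$. Convolutions are in $t$. Put $m_\tau=k_\tau*m^0$, $Y_\tau=k_\tau*Y^0$ and $M_\tau=k_\tau*S$. Let $\psi(t)$ fall linearly from $1$ to $0$ on $[T+1,T+2]$ and be constant on either side. On $G$, define

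$$
\begin{aligned}
\lambda(t)&=1+k_{r_0}(t)+\sum_jk_{2\tau}*\nu_j(t)+L\min\{1,(t-T)_+^2\},\\
b&=\sum_j\chi_j\,(k_\tau*\nu_j)+g+\eta\lambda\ell^{n-1},\\
m&=\psi m_\tau+b/L.
\end{aligned} \tag{10}
$$

The first term of $b$ is the bridge. The other two keep $m$ positive. The term $k_{r_0}$ regularizes the flow at the origin, and the last term of $\lambda$ replaces the target in the far tail.

We write $\lesssim$ and $\asymp$ for comparisons up to constants independent of $L$. We write $A\lessapprox B$ if $A\le C_\delta L^\delta B$ for every $\delta>0$, so powers of $T$ are $\lessapprox1$.

For large $L$, both $m_\tau$ and the bridge vanish outside $G_0$. Since $k_\tau\lesssim k_{2\tau}$, we have $b\asymp\lambda\ell^{n-1}$. Lemma A.1(b) gives

$$K:=\sup_{t\le T}\lambda\lesssim L^{1/D}+\tau^{\beta-1}\lesssim L^{1/n-c}. \tag{11}$$

It also gives $\lambda\lesssim1/r_0$ for all $t$ below a fixed positive number.

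We need two facts about the mollifier. For every $i$, it satisfies $|k'|\le C_ik^{1-1/i}$. Apply Hölder's inequality with $i$ large, and use $A^{1-1/i}\le L^{1/i}(A+1/L)$. If $\sigma\ge0$ is a measure with mass $\lessapprox1$ on $[t-1,t+1]$, and $\tau\le\delta\le1$, this gives

$$|(k_\delta*\sigma)'|\lessapprox(k_\delta*\sigma+1/L)/\tau. \tag{12}$$

In the same way, Lemma A.1(c) gives, for $t\le T+2$,

$$k_\tau*(\Lambda m^0)\lessapprox m_\tau+1/L. \tag{13}$$

By (12) and $2Ls\le\sqrt L(1+Ls^2)$, we have $|\lambda'|\lessapprox\lambda/\tau$. For every fixed interval $J$ and $t\le T+2$, we also obtain

$$\Big|\partial_t\!\int_Jb\,dx\Big|\lessapprox\frac\lambda\tau,\qquad\Big|\partial_t\!\int_J\psi m_\tau\,dx\Big|\lessapprox\frac1\tau\Big(\int_J\psi m_\tau\,dx+\frac\lambda L\Big). \tag{14}$$

Here we used that $\lambda\ge L$ wherever $\psi'\ne0$.

### C.3 The Flow Is $(1+o(1))L$-Bi-Lipschitz

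Put $\hat\Theta=\min(\Theta,M-\Theta)$ and $\hat Y=\min(Y,\hat\Theta)$.

**Lemma C.1.** *The following hold uniformly for $-\tau<t\le T+2$.*

(i) *We have $r\asymp t_++r_0$, $M\asymp r^n$, $\theta\asymp1$ and $M/r\le S(r)/r+o(\lambda)$. Moreover, $|r-t_+|\lessapprox r_0$ for $t\le T$, and $\theta\to1$ locally uniformly on $(0,\infty)$.*

(ii) *We have $\ell^n/L\lesssim\hat Y$, $\ Y+\hat\Theta\lessapprox\ell^n$ and $\ell m\lessapprox\hat Y/\tau$.*

(iii) *We have $|\partial_xY|\lessapprox m+K\ell^{n-1}/L$. Also $Y\lessapprox m$ on $G_0$, and $Y\lesssim K\hat\Theta$ outside $G_0$.*

(iv) *We have $N\le N_*+N_1$, where $N_*\le b$, $\ N_*\lessapprox K\ell^{n-1}$, and*

$$N_1\lessapprox1_{n\ge2}\,(\ell m)^{1-1/n}+\min(m,\ell^{n-1})/\tau.$$

*For $n\ge2$, $N_*$ vanishes outside $G_0$.*

*Proof.* (i) The term $b/L$ contributes $\asymp\lambda(1+t_+)^n/L$ to $M$. This is $\asymp r_0^n$ for $|t|\le r_0/2$, and $\lesssim r_0^n$ in a fixed neighborhood of $0$. Elsewhere it is $\lesssim t^n$, and it is $\asymp t^n$ where $\psi<1$. By (11), it tends to zero on bounded intervals. Its integral up to $t\le T$ is $\asymp(1+t_+)^D/L$.

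Together with $S(t)\le M_\tau\le S(t+\tau)$, this gives all claims except the bound on $M/r$. For $t\le T+1$, Jensen's inequality gives

$$k_\tau*t_+^n\le(k_\tau*t_+^D)^{n/D}\le r^n.$$

So $M_\tau\le S(r)$, and the remaining part of $M/r$ is $\lessapprox\lambda/(Lr_0)=o(\lambda)$. For $t>T+1$, we have $M/r\lessapprox1$ and $\lambda\ge L$.

(ii) The first two bounds follow by integrating $b\asymp\lambda\ell^{n-1}$, using $1\le\lambda\lesssim L$ and that $Y,M\lessapprox1$.

For the third bound, consider first $b/L$. Integration in $x$ gives $\ell b/L\lesssim\hat\Theta$. Both $\lambda$ and $\ell$ change by at most a factor of two over a preceding time interval of length $\gtrapprox\min(\tau,\ell)\gtrapprox\tau\ell$. So $\ell b/L\lessapprox Y/\tau$.

The term $\psi m_\tau$ lives on $G_0$, and (12) gives $m_\tau\lessapprox(Y_\tau+1/L)/\tau$. For $t\le T+1$, we have $Y_\tau\le Y$. Integrating $|\partial_xY_\tau|$ from either side, with Lemma A.1(c) and (13), also gives $Y_\tau\lessapprox\hat\Theta$. For $t>T+1$, we have $\hat Y\gtrsim1$ on $G_0$, which suffices.

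(iii) Write $Y=\psi Y_\tau-\int^t\psi'Y_\tau+Z$, where $Z=L^{-1}\int^tb$. The first two terms vanish outside $G_0$. By Lemma A.1(c) and (13), the first term and its $x$-derivative are $\lessapprox m$. The second term and its $x$-derivative are $\lessapprox1$, and they occur only where $m\gtrsim1$.

For $Z$, use $\int_{-t_0}^t\lambda\lessapprox\lambda(t)$ and $\sup_{s\le t}\lambda\le K+\lambda(t)$. Since $\partial_t\ell\asymp1$, we get

$$Z\lessapprox b/L,\qquad Z\lesssim(K+\lambda)\ell^n/L,\qquad|\partial_xZ|\lesssim(K+\lambda)\ell^{n-1}/L.$$

For $n=1$, the last bound includes the boundary term at $\partial G$. The claims follow, using $\hat\Theta\gtrsim\lambda\ell^n/L$.

(iv) On $G_0$, take the reference point $x_*$ from Appendix A. Outside $G_0$, take $x_*=\pm\infty$ according to the nearer end. With $x_*$ held fixed, put $\Phi_*=M_\tau^{-1}\int_{-\infty}^{x_*}m_\tau$ and

$$N_*=\sqrt{(MI(\Phi_*)/r)^2+(\theta M_\tau\Phi_*')^2}.$$

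*Comparison of $N$ with $N_*$.* On $G_0$, write $\Theta=\psi M_\tau\Phi_*+\Delta_1$ and $M=\psi M_\tau+\Delta_2$. Lemma A.1(c), (13) and (14) give

$$|\Delta_i|+\tau|\partial_t\Delta_i|\lessapprox\min(m,1),\qquad|M'|\lessapprox M/\tau.$$

Differentiating $\Phi=\Phi_*+(\Delta_1-\Phi_*\Delta_2)/M$ yields

$$M|\Phi-\Phi_*|\lessapprox\ell m,\qquad|M\partial_t\Phi-\psi M_\tau\Phi_*'|\lessapprox\min(m,\ell^{n-1})/\tau.$$

These bounds also hold outside $G_0$. There $m\lesssim\ell^{n-1}$, and the mass between $x$ and the nearer end is $\lesssim\ell m$, with time derivative $\lessapprox m/\tau$.

The function $I$ is constant for $n=1$ and Hölder of exponent $1-1/n$ for $n\ge2$. With $M\asymp r^n$ and $\theta\asymp1$, equation (8) now gives $N\le N_*+N_1$ with the stated $N_1$.

*The bound $N_*\le b$.* Suppose first that $x_*=\pm\infty$. For $n\ge2$, we have $N_*=0$. For $n=1$, the point lies outside $Q$, so (i) gives $N_*\le2+o(\lambda)=g+o(\lambda)$.

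Now let $x_*=x_j$, so that $\chi_j(x)=1$ and $t\le T_0-1$. Since $\Phi_*=k_\tau*(SF_j)/M_\tau$,

$$M_\tau\Phi_*'=k_\tau*(S\,dF_j)+k_\tau*\big(S'\,(F_j-\Phi_*(t))\big).$$

The last term is bounded by a constant times the oscillation of $F_j$ within distance $\tau$ of $t$. By Lemma A.1(b), this is $\lesssim\tau+\nu_j([t-\tau,t+\tau])\lesssim\tau\lambda$.

The first term is $\lesssim\lambda$, and it is $\lesssim(t+\tau)^n$ near $0$. Since $\theta$ is bounded and tends to $1$ away from $0$,

$$\theta M_\tau|\Phi_*'|\le|k_\tau*(S\,dF_j)|+o(\lambda).$$

For the other component of $N_*$, we have

$$MI(\Phi_*)/r\le k_\tau*\big(1_{0<F_j<1}\,S(s)I(F_j)/s\big)+g+o(\lambda).$$

For $n\ge2$, this follows from (i), the uniform continuity of $F_j$, and $I(0)=I(1)=0$. For $n=1$, the left side is at most $2+o(\lambda)$. Outside $Q$, we have $g=2$. On $Q$, the sublevel sets have points on both sides of $x_j$ at all nearby times, so the convolution equals $2$.

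The triangle inequality for the vector measure in (3) now gives $N_*\le k_\tau*\nu_j+g+o(\lambda)$. In all cases, the term $\eta\lambda\ell^{n-1}$ of $b$ absorbs the error for large $L$.

Finally, $N_*\le b\lesssim K\ell^{n-1}$ for $t\le T$. For $t>T$, the reference point is infinite and $N_*\lesssim1_{n=1}$. ∎

We now bound (9) in three ranges of $t$.

**The range $-\tau<t\le T+2$.** Since $m\ge b/L\gtrsim\ell^{n-1}/L$, part (iv) gives $N_1/m\lessapprox1/\tau$. Hence

$$|\nabla X|\le L+o(L).$$

By (8) and (iii), $|\nabla_zY|\lessapprox N+m+K\ell^{n-1}$. Part (ii) gives

$$\min(m,\ell^{n-1})\le(\ell m)^{1-1/n}\lessapprox(\hat Y/\tau)^{1-1/n},\qquad\ell^{n-1}\lesssim(L\hat Y)^{1-1/n}.$$

Also $m\lessapprox\hat Y/\tau$ on $G_0$, and $m\lesssim\ell^{n-1}$ outside. Therefore

$$|\nabla_zY|\,/\,\hat Y^{1-1/n}\lessapprox\tau^{-(2-1/n)}+KL^{1-1/n}\lesssim L^{1-c}. \tag{15}$$

Since $|\nabla\rho|\asymp|\nabla_zY|/Y^{1-1/n}$, we get $|\nabla\rho|=o(L)$. This controls $h'$, and for $n=1$ also its inverse.

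For $n\ge2$, note that $|z'|^n\asymp r^n\min(\Phi,1-\Phi)\asymp\hat\Theta$, so $\zeta^n\asymp Y/\hat\Theta$. Part (ii) gives $1/\zeta\lessapprox L^{1/n}$, and (15) gives $|\nabla\rho|\zeta^{n-1}=o(L)$. It remains to bound $|\nabla X|\zeta^{n-1}$.

Outside $G_0$, parts (iii) and (iv) give $|\nabla X|\zeta^{n-1}\lessapprox K^{1-1/n}/\tau\lesssim L^{13/16}$. On $G_0$, apply (14) to

$$M\partial_t\Phi=(1-\Phi)\,\partial_t\Theta-\Phi\,\partial_t(M-\Theta).$$

This gives $N\lessapprox\hat\Theta^{1-1/n}+\hat\Theta/\tau\lesssim\hat\Theta/\tau$. With $Y\lessapprox m$, we conclude

$$|\nabla X|\zeta^{n-1}\lessapprox|\nabla X|^{1/n}(N/\hat\Theta)^{1-1/n}\lessapprox L^{1/n}\tau^{-(1-1/n)}\le L^{1-c}.$$

**The two end ranges.** For $t\le-\tau$ and for $t\ge T+2$, the density $m$ is a function of $t$ times $\ell^{n-1}$. With $a=a_+-a_-$, it follows that $X=a_-+a\,\Gamma(z/|z|)$ for a fixed Lipschitz function $\Gamma$ on the sphere. Thus

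$$|\nabla X|\lesssim\theta+a/r,\qquad|z'|\asymp r\ell/a.$$

For $t\le-\tau$, we have $r\asymp r_0a$ and $\theta\lesssim1/r_0$. Since $1\le\lambda\lesssim1/r_0$,

$$\ell^n/L\lesssim Y\lesssim(r_0\ell)^n,\qquad m+|\partial_xY|\lesssim r_0^n\ell^{n-1}.$$

Hence $|\nabla X|\lesssim L^{1/D}$, $|\nabla\rho|\lesssim L^{1-1/n}$ and $L^{-1/n}\lesssim\zeta\lesssim1$. Both norms in (9) are $o(L)$.

For $t\ge T+2$, we have $r\asymp a\asymp t$, $\theta\asymp1$ and $m\asymp\ell^{n-1}$. Since $m\gtrsim\ell^{n-1}$ from time $T+1$ on, $Y\gtrapprox\ell^n$. Parts (ii) and (iii) at time $T+2$ give $Y\lessapprox\ell^n$ and $|\partial_xY|\lessapprox\ell^{n-1}$ at all later times. Both norms in (9) are $\lessapprox1$.

The maps $h$ and $h^{-1}$ are continuous, and locally Lipschitz off the axis. These bounds therefore show $h\in\mathcal H_{(1+o(1))L}$.

### C.4 Loss of the Flow

Let $t\le T$, and put $\Omega=h(B_{r(t)})$ and $v=p^*(t_+)$. The set $A_t$ maximizes $\int_A(p-v)$ over all sets $A$, and $|\Omega|=|A_{r(t)}|$. So

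$$\operatorname{def}_h(r(t))\le\int_{A_t\triangle\Omega}|p-v|.$$

The slices of $\Omega$ are centered balls of volume $Y_\tau+Z$, where

$$Y^0(x,t-\tau)\le Y_\tau\le Y^0(x,t+\tau),\qquad Z=\frac1L\int^tb\,ds\lessapprox\frac1L.$$

Both $p$ and $p^*$ are Lipschitz. The set $A_{t+\tau}\setminus A_{t-\tau}$ therefore contributes $\lessapprox\tau^2$ to the integral.

The remaining set $\Omega\setminus A_{t+\tau}$ has slices of volume at most $Z$ and radial width at most $CZ^{1/n}$. On these slices,

$$0\le v-p\le(v-p(x,0))_++C\tau+CZ^{1/n}.$$

Using $|r(t)-t_+|\lessapprox r_0$ and $L\tau^2=L^{-1/(4n)}$, we obtain

$$L\operatorname{def}_h(r(t))\le\int\Big(\int^tb(x,s)\,ds\Big)\big(p^*(r(t))-p(x,0)\big)_+\,dx+O(L^{-c}). \tag{16}$$

For $r\ge r(T)$, we have $h(B_r)\supset A_{T-1}$ and $\operatorname{def}_h(r)\le1-P(h(B_r))$. These radii contribute to $\mathcal E(h,q)$ at most

$$C\int_{\mathbb R^D\setminus A_{T-1}}p\,(1+|h^{-1}|^2)\le CL^2\exp(-cT^2)=o(1/L).$$

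Integrate (16) against $w(r)\,dr$ and exchange the integrals. Since $\iint_{s\le T}b\lessapprox1$ and $\Psi$ is Lipschitz in its second variable,

$$L\,\mathcal E(h,q)\le\iint_{s\le T}b(x,s)\,\Psi(x,r(s))+o(1)=\iint_{s\le T}b\,\Psi+o(1).$$

By (10) and the continuity and decay of $\Psi$, the upper limit is at most $\kappa+5\varepsilon+C_\varepsilon\eta$. Running the construction with $(1-\varepsilon)L$ in place of $L$ puts $h$ in $\mathcal H_L$ for large $L$. Letting $\eta\to0$ and then $\varepsilon\to0$ gives $\limsup L\,\mathcal E_L(q)\le\kappa(q)$.

Together with Lemma B.1, which does not use a bound on $h^{-1}$, this proves Theorem 5.3. ∎

## D Proof of Theorem 5.5

Apply the construction of Appendix C.1 with $G=\{|x|<t\}$ and $m=\ell^{n-1}$. The result is a homogeneous volume-preserving map that sends balls to double cones $\{|x|+c|y|<t\}$. It is bi-Lipschitz by the computation for the end ranges. Iterating in $y$ and inverting, we obtain a bi-Lipschitz volume-preserving map $\Pi$ that sends the dilates of a polytope to centered balls.

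Thus $p$ and $p^*\circ\Pi$ take the same values on polyhedral sets of the same volumes. Choose a cube containing both supports. A simplex can be cut into two simplices of any volume ratio. So the cube has two finite partitions into simplices $(T_i)$ and $(T_i')$ such that $|T_i|=|T_i'|$, and $p$ on $T_i$ equals $p^*\circ\Pi$ on $T_i'$.

Choose affine maps $T_i\to T_i'$ of determinant one. There is a volume-preserving diffeomorphism $\Xi$, supported inside the cube, that agrees with the $i$-th affine map near the barycenter of $T_i$. To construct it, first move the barycenters along paths that avoid collisions, which is possible for $D\ge2$. Then realize the linear parts as products of flows of trace-free linear fields. All fields are localized by cutting off their vector potentials.

Call the homothetic copy of a simplex with the same barycenter and relative volume $\sigma$ its *core*. For a small fixed $\sigma$, the map $\Xi$ sends the core of each $T_i$ onto the core of $T_i'$.

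For $0<\delta<\frac12$, define $R_\delta$ on each $T_i$ by moving points along rays from the barycenter. It sends the homothetic copy of relative volume $s$ to the one of relative volume $\vartheta(s)$, where $\vartheta$ is piecewise linear through $(0,0)$, $(\sigma,1-\delta)$ and $(1,1)$. It fixes the boundary of each simplex, and we extend it by the identity outside the cube.

The map $R_\delta$ is $C$-Lipschitz, and its inverse is $C/\delta$-Lipschitz. Its Jacobian determinant equals $(1-\delta)/\sigma$ on all cores and $\delta/(1-\sigma)$ on the rest of the cube. Define $R_\delta'$ in the same way for $(T_i')$, and put

$$h^{-1}=\Pi\circ R_\delta'\circ\Xi\circ R_\delta^{-1}.$$

The determinants cancel, so $h$ preserves volume. Each of $h$ and $h^{-1}$ contains only one factor with a large Lipschitz constant, so $h\in\mathcal H_{C/\delta}$.

Finally, $p\circ h=p^*$ outside a set of volume $O(\delta)$ contained in a fixed ball. Hence

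$$\mathcal E(h,q)=\int(p^*-p\circ h)\log q=O(\delta).$$

Taking $\delta=C/L$ proves the upper bound, and Theorem 4.2 gives the lower bound. ∎
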